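# On the quality of higher-order semidefinite bounds for quadratic maximization over the ℓ₁ unit ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest eigenvalue estimates the maximum of an indefinite quadratic form over the $\ell_1$ unit ball of $\mathbb R^n$ within a factor $n$. Pinar and Teboulle asked for better bounds and suggested Lasserre's hierarchy. We prove that its relaxation of order $r$ has worst-case ratio at least $n^{1-o(1)}/r^2$, even when products of constraints are added. For the hierarchy that multiplies constraints by squares of affine functions only, we show that the worst-case ratio at degree $r$ is $n^{1\pm o(1)}/r$ for all $3\le r\le n$. A ratio $n^{1-o(1)}/r^4$ remains for every description of the ball by coordinatewise auxiliary variables and separable inequalities. The results are unconditional. They concern relaxations whose constraints hold on the whole ball, not arbitrary algorithms.

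**Keywords.** Non-convex quadratic optimization, $\ell_1$-norm constraint, semidefinite relaxation, Lasserre hierarchy, sums of squares.

## 1. Introduction

Semidefinite relaxation gives bounds of guaranteed quality for quadratic maximization over the cube and many related sets. Nesterov [12] observed that the $\ell_1$ ball is more difficult. Pinar and Teboulle [15] then studied the problem

$$[QPL1]\qquad v_*(Q):=\max\{x^TQx:\ x\in\mathbf B_1\},\qquad \mathbf B_1:=\{x\in\mathbb R^n:\|x\|_1\le 1\}.$$

If $Q$ has a positive eigenvalue, one has the trivial bounds

$$v_*(Q)\le\lambda_{\max}(Q)\le n\,v_*(Q).\tag{1}$$

They asked for better tractable bounds and for their quality, and proposed Lasserre's procedure [11] as a way forward.

In this note we show that higher-order lifting improves very slowly on (1). To guarantee a ratio $n^{1-\varepsilon}$, Lasserre's hierarchy needs order at least $n^{\varepsilon/2-o(1)}$. If only affine functions are squared, the necessary and sufficient degree is $n^{\varepsilon\pm o(1)}$ (Proposition 1 and Theorem 1). Introducing signs, support indicators or other functions of single coordinates, subject to separable inequalities, still requires polynomial order (Theorem 2).

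Several works have followed [15]. Stronger semidefinite bounds appear in [5, 19], and Hsia [9] proved that [QPL1] is NP-hard. Bhattiprolu [4] excluded polynomial-time approximation within $2^{\log^{1-\varepsilon}n}$, unless NP has randomized quasi-polynomial algorithms. The largest gap we know in the literature for the basic relaxation, with $X\succeq0$ and $\sum|X_{ij}|\le1$, is of order $\sqrt n$ [1, 2]. High-degree sum-of-squares lower bounds are known for sparse principal component analysis, see [16] and its references. They use spiked random matrices, whose quadratic loss in sparsity again corresponds to a ratio of about $\sqrt n$.

Our proof has two independent parts. Section 3 constructs a form that is negative on all sparse vectors, yet has positive inner product with a sparse positive semidefinite matrix. Section 4 extends that matrix to moments of every order, using an infinitely divisible law. Routine probabilistic estimates are in an appendix.

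We finish with notation. The space of symmetric $n\times n$ matrices is $S_n$, with $\langle X,Y\rangle=\operatorname{tr}(XY)$. An unmarked norm is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, and $e_i$ are the unit vectors. We put
$$\omega(n):=\exp\big(C\sqrt{\ln n\,\ln\ln n}\big)=n^{o(1)},$$
where $C$ is a sufficiently large absolute constant.

## 2. The hierarchy and an easy bound

Put $z_0=0$, $z_i=e_i$ and $z_{n+i}=-e_i$ for $1\le i\le n$. Then $\mathbf B_1$ is the image of the simplex
$$u_1,\dots,u_{2n}\ge0,\qquad u_0:=1-u_1-\dots-u_{2n}\ge0$$
under the map $x=x(u):=\sum_i u_iz_i$.

Fix integers $r\ge2$ and $1\le d\le r/2$. A linear functional $L$ on the polynomials of degree at most $r$ in $u_1,\dots,u_{2n}$ is *$(r,d)$-feasible* if $L(1)=1$ and

$$L(u^\beta p^2)\ge0\quad\text{whenever }\deg p\le d,\quad |\beta|+2\deg p\le r.\tag{2}$$

Here $u^\beta$ is any monomial in $u_0,\dots,u_{2n}$. Define the semidefinite bound
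$$v_{r,d}(Q):=\max\{L(x^TQx):\ L\text{ is }(r,d)\text{-feasible}\}\ \ge\ v_*(Q).$$

The bound $v_{2,1}$ is the doubly non-negative relaxation. The choices $d=1$ and $d=\lfloor r/2\rfloor$ correspond to the copositive hierarchies of Peña, Vera and Zuluaga [14] and of Parrilo [13].

In [15] it is proposed to apply Lasserre's procedure to the constraints
$$v_i^2-x_i^2\ge0,\qquad v_i\ge0,\qquad 1-\mathbf 1^Tv\ge0.\tag{3}$$
With $v_i=u_i+u_{n+i}$, the left-hand sides become $4u_iu_{n+i}$, $u_i+u_{n+i}$ and $u_0$. Hence Lasserre's bound of order $r$ for (3), with or without products of constraints, is at least $v_{2r,r}$.

We first record what the hierarchy does achieve. The argument combines multinomial sampling [6] with conditioning [3].

**Proposition 1.** *If $\lambda_{\max}(Q)>0$ and $r\ge3$, then*
$$v_{r,d}(Q)\le v_{r,1}(Q)\le\Big(1+\frac n{r-2}\Big)v_*(Q).$$

*Proof.* The first inequality is clear. Let $L$ be $(r,1)$-feasible and put $s=r-2$. For $I=(i_1,\dots,i_s)\in\{0,\dots,2n\}^s$, set
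$$u_I=u_{i_1}\cdots u_{i_s},\qquad \pi_I=L(u_I),\qquad \hat x_I=\frac1s\sum_{t=1}^s z_{i_t}.$$
The $\pi_I$ are non-negative and sum to one. The numbers $L(u_Iu_iu_j)$ are non-negative and sum to $\pi_I$, so indices with $\pi_I=0$ can be discarded.

For the other indices, define $L_I(f)=L(u_If)/\pi_I$ on polynomials of degree at most two. By (2),
$$y_I:=L_I(x)\in\mathbf B_1,\qquad C_I:=L_I(xx^T)-y_Iy_I^T\succeq0.$$
Moreover, $\operatorname{tr}C_I\le L_I(\|x-\hat x_I\|^2)$. The variance formula for a sample mean gives the polynomial identity
$$\sum_Iu_I\|x-\hat x_I\|^2=\frac{1-u_0-\|x\|^2}{s}.$$
Thus $\sum_I\pi_I\operatorname{tr}C_I\le1/s$, and
$$L(x^TQx)=\sum_I\pi_I\big(y_I^TQy_I+\langle Q,C_I\rangle\big)\le v_*(Q)+\frac{\lambda_{\max}(Q)}s.$$
Now apply (1). □

Our main result is the converse.

**Theorem 1.** *For every sufficiently large $n$ there is a rational $Q\in S_n$ with $v_*(Q)>0$ such that, for all $r\ge2$ and $1\le d\le r/2$,*
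$$v_{r,d}(Q)\ \ge\ \frac{n}{r\,d\,\omega(n)}\,v_*(Q).$$
*In particular, Lasserre's bound of order $r$ for (3) has worst-case ratio at least $n/(2r^2\omega(n))$. For $d=1$, Proposition 1 is sharp up to a factor $n^{o(1)}$ at every degree.*

## 3. Generating a hard matrix

The aim of this section is the following.

**Proposition 2.** *For every sufficiently large $n$ there are rational matrices $Q,X\in S_n$ and a number $1\le\kappa\le\exp(O(\sqrt{\ln n\ln\ln n}))$ such that*

$$X\succeq0,\quad X_{ii}=1,\quad \sum_j|X_{ij}|\le\kappa\ \ \forall i,\qquad \|Q\|\le\kappa,\qquad\langle Q,X\rangle\ge\frac n4,\tag{4}$$

*and $0<v_*(Q)\le\kappa/n$.*

The idea goes back to Kesten's observation [10] that the spectral radius of a regular tree is much smaller than its degree. We place random orthogonal matrices on the edges of a graph of large girth. The resulting adjacency operator has small norm, which gives $X\succeq0$. The sum of these matrices along all short paths will nevertheless be almost non-negative on sparse vectors.

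### 3.1. The construction

Put
$$\Delta=\lceil16\ln n\rceil,\qquad h=\Big\lceil\sqrt{\ln n/\ln\ln n}\Big\rceil,\qquad q=\lceil n^{1/h}\rceil,\qquad\theta=4\Delta^2q.$$
Let $D$ be the least power of $4$ with
$$\sqrt D\ge16q\Delta^{12h+6}.\tag{5}$$

Erdős and Sachs [7] proved that for $\Delta,g\ge3$ there is a $\Delta$-regular graph of girth at least $g$ with at most $\Delta^g$ vertices. Let $\Gamma=(V,E)$ be such a graph for $g=8h+1$. Both $|V|$ and $D$ are $\exp(O(\sqrt{\ln n\ln\ln n}))$.

Let $N$ be the largest multiple of $D^2$ with $|V|N\le n$, and put
$$m=|V|N\ge n/2,\qquad K=N/D^2.$$

Subdivide each edge of $\Gamma$ once. We call the elements of $V\cup E$ *nodes*, and measure distances in the subdivided graph, whose girth exceeds $16h$. Attach a copy of $\mathbb R^N$ to each node. The copies at the vertices together form $\mathbb R^m$, and a *coordinate* means a pair $(a,i)$ with $a\in V$ and $1\le i\le N$. The copy at each edge is divided into $N/D$ consecutive *blocks* of size $D$.

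Let $H$ be block diagonal, with orthogonal Hadamard blocks whose entries are $\pm D^{-1/2}$. For each endpoint $a$ of an edge $e$, put
$$T_{ea}=H_{ea}\Sigma_{ea}P_{ea},\qquad T_{ae}=T_{ea}^T.$$
Here $H_{ea}=I$ at one endpoint and $H_{ea}=H$ at the other. The permutation matrices $P_{ea}$ and diagonal sign matrices $\Sigma_{ea}$ are independent and uniformly random.

A block of $e$ *contains* $(a,i)$ if the unit vector $T_{ea}e_i$ is supported on that block. Thus a block contains $D$ coordinates at each endpoint. Their unit vectors are orthogonal when they come from the same endpoint, and have inner product $\pm D^{-1/2}$ otherwise. Each coordinate lies in $\Delta$ blocks, one for each edge at its vertex.

For nodes $\alpha,\beta$ at distance at most $8h$, let $T_{\beta\alpha}$ be the product of these maps along the unique shortest path from $\alpha$ to $\beta$. By the girth condition, every walk from $\alpha$ to $\beta$ of length at most $8h$ has this same product.

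Define $A,\Phi\in S_m$ as follows. The $(b,a)$ submatrix of $A$ is $T_{ba}$ if $ab\in E$. The $(b,a)$ submatrix of $\Phi$ is $T_{ba}$ if $a$ and $b$ are at distance at most $4h$, including the case $a=b$. All other submatrices vanish.

We need two more terms. A *contact* in a family of blocks is a coordinate together with an unordered pair of distinct blocks of the family containing it. A vector at an endpoint of $e$ is *$e$-thin* if it has at most $\theta$ non-zero coordinates in each block of $e$.

**Lemma 1.** *With probability tending to one, the following hold.*

*(a) $\|A\|\le\Delta/2$.*

*(b) Every family $\mathcal A$ of at most $K$ blocks has at most $2\Delta^2|\mathcal A|$ contacts.*

*(c) Let $a\ne b$ be vertices at distance at most $8h$, and let $e,f$ be the first and last edges of $\Gamma$ on the shortest path from $a$ to $b$. If $x$ at $a$ is $e$-thin and $y$ at $b$ is $f$-thin, then*
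$$|y^TT_{ba}x|\le\delta\|x\|\|y\|,\qquad\delta:=\Delta^3\theta/\sqrt D.$$

The proof is in the appendix. We fix an outcome with these three properties.

### 3.2. Sparse vectors

**Lemma 2.** *If $x\in\mathbb R^m$ has at most $K$ non-zero coordinates, then $x^T\Phi x\ge-\frac14\|x\|^2$.*

*Proof.* We split $x$ into pieces attached to nodes, so that pieces attached to different nodes hardly interact.

*Step 1: a closure.* Initially no block is active. Call a coordinate *covered* if it lies in the support of $x$ or in an active block. As long as some inactive block contains more than $\theta$ covered coordinates, activate it.

Each coordinate counted at an activation either lies in the support of $x$ or creates a new contact. While the active family $\mathcal A$ has at most $K$ members, Lemma 1(b) therefore gives
$$\theta|\mathcal A|\le\Delta K+2\Delta^2|\mathcal A|.$$
This forces $|\mathcal A|\le K/2$. Since blocks are added one at a time, the process stops before $|\mathcal A|$ reaches $K$.

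*Step 2: ownership.* Put $\mathcal A_1=\mathcal A$. Let $\mathcal A_{j+1}$ consist of the blocks of $\mathcal A_j$ having more than $\theta$ coordinates in other blocks of $\mathcal A_j$. By Lemma 1(b),
$$\theta|\mathcal A_{j+1}|\le4\Delta^2|\mathcal A_j|.$$
The sizes thus decrease by a factor $q$, and $\mathcal A_{h+1}$ is empty. The *level* of an active block is the largest $j$ for which it belongs to $\mathcal A_j$.

An active block *owns* one of its coordinates if every other active block containing that coordinate has smaller level. An owned coordinate has the level of its owner. A covered coordinate without an owner is *free*, and has level $h+1$. The definitions give two facts.

(i) Every block contains at most $\theta$ covered coordinates that it does not own.

(ii) If the block is active, these coordinates have higher level than the block.

For inactive blocks, (i) is the stopping rule. For a block of level $j$, it holds because the block is not in $\mathcal A_{j+1}$.

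*Step 3: almost orthogonal spaces.* For a vertex $a$, let $Z_a$ be the space of vectors supported on its free coordinates. For an edge $e$, let $Z_e$ be the space of vectors $w$ such that, at both endpoints $a$, the vector $T_{ae}w$ is supported on coordinates owned by blocks of $e$.

We claim that, for distinct nodes at distance at most $8h$,
$$|\langle w',T_{\beta\alpha}w\rangle|\le\delta\|w\|\|w'\|,\qquad w\in Z_\alpha,\ w'\in Z_\beta.\tag{6}$$
Let $a,b\in V$ be the first and last vertices on the path from $\alpha$ to $\beta$, and consider $T_{a\alpha}w$ and $T_{b\beta}w'$. If $a=b$, these vectors have disjoint supports. Otherwise, let $e,f$ be the first and last edges from $a$ to $b$. Since $e\ne\alpha$, the vector $T_{a\alpha}w$ is supported on covered coordinates that no block of $e$ owns. By (i) it is $e$-thin. Similarly, $T_{b\beta}w'$ is $f$-thin, and Lemma 1(c) proves (6).

*Step 4: a decomposition.* Let $y$ be a vector at $a$ supported on covered coordinates of level at least $j$. We show that
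$$y=\sum_\alpha T_{a\alpha}w_\alpha,\qquad w_\alpha\in Z_\alpha,\qquad\sum_\alpha\|w_\alpha\|\le M_j\|y\|,\tag{7}$$
where $M_j=\Delta^{2(h+1-j)}$ and only nodes within distance $2(h+1-j)$ of $a$ occur.

For $j=h+1$, we have $y\in Z_a$. For smaller $j$, split $y$ into its free part and vectors $y_e$, one for each edge $e=ab$, supported on the coordinates owned by blocks of $e$.

In each block owning a non-zero coordinate of $y_e$, project $T_{ea}y_e$ orthogonally onto the span of the unit vectors of the coordinates that this block contains but does not own. By (i) and (5), the Gram matrix of those unit vectors is at least $(1-\theta/\sqrt D)I\succeq I/2$. We obtain
$$T_{ea}y_e=w+T_{ea}y'+T_{eb}y'',$$
where $w\in Z_e$, $\|w\|\le\|y_e\|$ and $\|y'\|,\|y''\|\le\sqrt2\|y_e\|$. Hence
$$y_e=T_{ae}w+y'+T_{ab}y''.$$
By (ii), the induction hypothesis at level $j+1$ applies to $y'$ and $y''$. Since $1+\Delta(1+3M_{j+1})\le\Delta^2M_{j+1}$, this proves (7).

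*Step 5: conclusion.* Apply (7) with $j=1$ to each vertex component of $x$, and write $x_a=\sum_\alpha T_{a\alpha}w_{a,\alpha}$. Then
$$x^T\Phi x=\sum_{\operatorname{dist}(a,b)\le4h}\ \sum_{\alpha,\beta}\langle w_{b,\beta},T_{\beta\alpha}w_{a,\alpha}\rangle.$$
Two vertices within distance $2h$ of the same node are within distance $4h$ of each other. The terms with $\alpha=\beta$ therefore sum to
$$\sum_\alpha\Big\|\sum_aw_{a,\alpha}\Big\|^2\ge0.$$
By (5), (6) and (7), the remaining terms have total absolute value at most
$$\delta\Delta^{4h}\Big(\sum_a\|x_a\|\Big)^2\le\delta\Delta^{4h}|V|\,\|x\|^2\le\frac{4q\Delta^{12h+6}}{\sqrt D}\|x\|^2\le\frac14\|x\|^2.\qquad\square$$

### 3.3. Proof of Proposition 2

In dimension $m$, define
$$Q=-\Phi-\tfrac12I,\qquad X=I-\frac2\Delta A.$$
Lemma 1(a) gives $X\succeq0$. The diagonal entries of $X$ equal one, and its absolute row sums equal $1+2\sqrt D$. Also, $\|Q\|\le R:=2|V|$. Since $\operatorname{tr}\Phi=m$ and $\langle\Phi,A\rangle=\Delta m$,
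$$\langle Q,X\rangle=-m+2m-\frac m2=\frac m2.$$

Let $\|x\|_1\le1$, and write $x=y+z$, where $y$ retains the $K$ coordinates of largest absolute value. Then $\|z\|^2\le1/K$. By Lemma 2,
$$x^TQx\le-\tfrac14\|y\|^2+2R\|y\|\|z\|+R\|z\|^2\le5R^2\|z\|^2\le\frac{40|V|^3D^2}{n}.$$
Extend $Q$ by zeros and $X$ by an identity matrix to dimension $n$, and take $\kappa=40|V|^3D^2$. Finally, $\langle Q,X\rangle>0$ shows that $Q$ has a positive eigenvalue, so $v_*(Q)>0$. □

## 4. Deriving lower bounds at every order

### 4.1. A lifting procedure

The next result uses nothing about $Q$ and $X$ beyond (4).

**Proposition 3.** *If $Q,X\in S_n$ satisfy (4) with $\kappa\ge1$, then for all $r\ge2$ and $1\le d\le r/2$,*
$$v_{r,d}(Q)\ge\frac1{2^{17}\kappa^4(2+\ln2d)\,rd}.$$

A Gaussian vector has the desired covariance but violates the non-negativity constraints. We add rare non-negative jumps, which hide the violation from squares of degree-$d$ polynomials and contribute little covariance. Their sizes are governed by the measure
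$$\mu(d\tau)=\tau^{-2}\exp(-\tau)\,d\tau\qquad\text{on }[1/(2d),\infty).$$

**Lemma 3.** *For every univariate polynomial $P$ of degree at most $d$ and every $M\ge3$,*
$$2|P(0)P'(0)|\le2Md\,P(0)^2+\frac4M\int P^2\,d\mu.$$

*Proof.* The Laguerre polynomials are orthonormal for $\exp(-\tau)\,d\tau$ on $[0,\infty)$, and are bounded there by $\exp(\tau/2)$ in absolute value [17, (7.21.3)]. Expand $f(\tau)=(P(\tau)-P(0))/\tau$ in this basis. The Cauchy–Schwarz inequality gives
$$f(\tau)^2\exp(-\tau)\le d\int_0^\infty f(t)^2\exp(-t)\,dt\qquad(\tau\ge0).$$
Thus $[0,1/(2d)]$ carries at most half of this integral. Since $\mu$ has mass at most $2d$,
$$P'(0)^2=f(0)^2\le2d\int(P-P(0))^2\,d\mu\le4d\int P^2\,d\mu+8d^2P(0)^2.$$
Now use $2|P(0)P'(0)|\le MdP(0)^2+P'(0)^2/(Md)$ and $M+8/M\le2M$. □

*Proof of Proposition 3.* Let $|X|$ denote the entrywise absolute value of $X$, and put
$$G=\frac12\begin{pmatrix}|X|+\kappa I+X&|X|+\kappa I-X\\ |X|+\kappa I-X&|X|+\kappa I+X\end{pmatrix},\qquad F=(I,\,-I).$$
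Since $X$ and $|X|+\kappa I$ are positive semidefinite, so is $G$. Its entries are non-negative, $G_{ii}\ge1$, and $FGF^T=2X$. Its columns $g_i$ satisfy $\|g_i\|_1\le2\kappa$.

Choose
$$M=128\kappa^3(2+\ln2d),\qquad\sigma=\frac1{4\kappa r},\qquad\gamma=\frac1{16\kappa Mnrd},\qquad b=\frac{2Md\gamma}\sigma=\frac1{2n}.$$
Define a finite measure $\nu$ on $\mathbb R^{2n}_+$ by
$$\int f\,d\nu=\frac{4\gamma}{M\sigma^2}\sum_{i=1}^{2n}\int f(\sigma\tau g_i)\,\frac{\mu(d\tau)}\tau.$$
Write $|y|=\mathbf 1^Ty$ for $y\ge0$. From $|\sigma\tau g_i|\le2\kappa\sigma\tau=\tau/(2r)$ we obtain
$$\int|y|\exp(r|y|)\,d\nu\le\frac{8\kappa}{M^2}\le1\tag{8}$$
and
$$\int|y|^2\exp(r|y|)\,d\nu\le\frac{32n\gamma\kappa^2(2+\ln2d)}M=\frac{n\gamma}{4\kappa}.\tag{9}$$

Let $U\in\mathbb R^{2n}$ be the sum of $b\mathbf 1$, a centered Gaussian vector of covariance $\gamma G$, and an independent compound Poisson vector with jump measure $\nu$. For $\|t\|_\infty<2r$,
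$$\psi(t):=\ln\mathbb E\exp(t^TU)=b\mathbf 1^Tt+\frac\gamma2t^TGt+\int(\exp(t^Ty)-1)\,d\nu.$$

*Step 1: positivity.* We claim that, for any indices $i_1,\dots,i_l$ and any polynomial $p$ of degree at most $d$,
$$\mathbb E\big[U_{i_1}\cdots U_{i_l}\,p(U)^2\big]\ge0.\tag{10}$$

For non-empty $B\subset\{1,\dots,l\}$, define a linear functional by
$$\ell_B(f)=\int f(y)\prod_{j\in B}y_{i_j}\,d\nu+\begin{cases}bf(0)+\gamma g_{i_j}^T\nabla f(0),&B=\{j\},\\ \gamma G_{i_ji_k}f(0),&B=\{j,k\},\ j\ne k,\\0,&|B|\ge3.\end{cases}$$
Put $(\mathcal D_Bf)(u)=\ell_B(f(u+\cdot))$. This operator multiplies $\exp(t^Tu)$ by $(\prod_{j\in B}\partial_{i_j})\psi(t)$. Differentiating $\exp\psi$ therefore gives
$$\mathbb E[U_{i_1}\cdots U_{i_l}f(U)]=\sum_\pi\mathbb E\Big[\Big(\prod_{B\in\pi}\mathcal D_B\Big)f(U)\Big]\tag{11}$$
for $f(u)=\exp(t^Tu)$, where $\pi$ ranges over the partitions of $\{1,\dots,l\}$. Comparing Taylor coefficients at $t=0$ extends (11) to all polynomials.

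We next check that $\ell_B(p^2)\ge0$ when $\deg p\le d$. For $|B|\ge2$, this follows from $G\ge0$. For a singleton with index $i$, put $P(\tau)=p(\sigma\tau g_i)$. Keeping only the $i$th summand of $\nu$, we get
$$\ell_B(p^2)\ge\frac\gamma\sigma\Big(2MdP(0)^2+2P(0)P'(0)+\frac4M\int P^2\,d\mu\Big)\ge0$$
by Lemma 3.

Now write $p(u+y)=\sum_{|\alpha|\le d}p_\alpha(u)y^\alpha$. Then
$$\mathcal D_B(p^2)=\sum_{\alpha,\alpha'}\ell_B(y^{\alpha+\alpha'})\,p_\alpha p_{\alpha'},$$
and the coefficient matrix is positive semidefinite. Thus each $\mathcal D_B$ preserves the cone of sums of squares of polynomials of degree at most $d$. Formula (11) now proves (10).

*Step 2: normalization.* Put $U_0=1$, $S=1+\mathbf 1^TU$ and $m_j=\mathbb ES^j$. The cumulants $k_j$ of $S$ are non-negative, with $k_1\ge1$, and
$$m_{j+1}=\sum_{i=0}^j\binom jik_{i+1}m_{j-i}.$$
It follows that $1\le m_j\le m_{j+1}$. For $j\le r$, the same recursion and (8) give
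$$\frac{m_{j+1}}{m_j}\le\sum_{i\ge0}\frac{r^ik_{i+1}}{i!}=1+2nb+r\gamma\mathbf 1^TG\mathbf 1+\int|y|\exp(r|y|)\,d\nu\le4.\tag{12}$$
Here we used $\mathbf 1^TG\mathbf 1\le4\kappa n$.

If $\deg f\le r$, then $S^rf(U/S)$ is a polynomial in $U$. Define
$$L(f)=\frac{\mathbb E[S^rf(U/S)]}{m_r}.$$
For $f=u^\beta p^2$ as in (2), this polynomial has the form $S^jU^\beta\tilde p(U)^2$, with $j\ge0$ and $\deg\tilde p\le d$. The coefficients of $S^j$ are non-negative. Hence (10) shows that $L$ is $(r,d)$-feasible.

*Step 3: the objective.* Put $Y=FU$. The law of $U$ is invariant under exchanging its two halves, so $F\nabla\psi(t\mathbf 1)=0$ for scalar $t$. Consequently,
$$\mathbb E[YY^T\exp(tS)]=\mathbb E[\exp(tS)]\Big(2\gamma X+\int(Fy)(Fy)^T\exp(t|y|)\,d\nu\Big).$$
Differentiating $r-2$ times at zero yields
$$L(xx^T)=\frac{m_{r-2}}{m_r}(2\gamma X+W),$$
where
$$W=\sum_{j=0}^{r-2}\binom{r-2}j\frac{m_{r-2-j}}{m_{r-2}}\int(Fy)(Fy)^T|y|^j\,d\nu\succeq0.$$
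By (9), $\operatorname{tr}W\le n\gamma/(4\kappa)$. Using (4) and (12), we conclude that
$$L(x^TQx)\ge\frac1{16}\Big(\frac{\gamma n}2-\frac{\gamma n}4\Big)=\frac1{2^{10}\kappa Mrd},$$
which is the stated bound. □

*Proof of Theorem 1.* Take $Q$ from Proposition 2. Proposition 3 gives
$$\frac{v_{r,d}(Q)}{v_*(Q)}\ge\frac n{2^{17}\kappa^5(2+\ln2d)\,rd}.$$
This proves the theorem for $d\le n$. For $d>n$, it follows from $v_{r,d}\ge v_*$. □

### 4.2. Other representations of the ℓ₁ norm

One lesson of [15] is that the quality of a lifting depends on how the norm is represented. One might hope to avoid Theorem 1 by introducing, for example, the sign or the binary digits of each coordinate. We now treat all such choices together.

Let $\mathcal J_r$ be the linear span of all real functions, continuous or not, that depend on at most $r$ coordinates of $x$. A *valid separable inequality* is a member of $\mathcal J_1$ that is non-negative on $\mathbf B_1$. Let $w_r(Q)$ be the infimum of the numbers $c$ admitting a finite representation
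$$c-x^TQx=\sum_jg_j(x)f_j(x)^2\qquad\forall x\in\mathbf B_1,\tag{13}$$
where $f_j\in\mathcal J_r$ and each $g_j$ is a product of at most $r$ valid separable inequalities. Clearly $w_r(Q)\ge v_*(Q)$.

Suppose that a formulation has auxiliary variables which are functions of single coordinates, and inequalities which become separable when these functions are substituted. Every degree-$r$ sum-of-squares certificate for it then gives (13), whatever valid equations it uses.

**Theorem 2.** *For every sufficiently large $n$ and every $r\ge1$, there is $Q\in S_n$ with $v_*(Q)>0$ and*
$$w_r(Q)\ge\frac n{r^4\omega(n)}\,v_*(Q).$$

*Proof.* We may assume $r\le n$. By Propositions 2 and 3, there is $\Lambda=\exp(O(\sqrt{\ln n\ln\ln n}))$ such that, for every sufficiently large $m\le n$, some $Q_0\in S_m$ satisfies
$$\|Q_0\|\le\Lambda,\qquad0<v_*(Q_0)\le\frac\Lambda m,\qquad v_{4r,2r}(Q_0)\ge\frac1{\Lambda r^2}.$$
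Take $k=\lceil4\Lambda^2r^2\rceil$ and $m=\lfloor n/k\rfloor$. If $m$ is below the absolute threshold in Proposition 2, then $n/r^4=O(\Lambda^2)$ and the assertion is trivial.

Otherwise, divide the first $km$ coordinates into groups $x^{(1)},\dots,x^{(k)}\in\mathbb R^m$. Define
$$x^TQx=\Big(\sum_{t=1}^kx^{(t)}\Big)^TQ_0\Big(\sum_{t=1}^kx^{(t)}\Big).$$
Then $v_*(Q)=v_*(Q_0)$.

We use the notation of Section 2 in dimension $m$. Restrict an identity (13) to the points of $\mathbf B_1$ given by
$$x^{(t)}=z_{\xi_t}/k,\qquad\xi\in\{0,\dots,2m\}^k,$$
with the remaining coordinates zero. On this product set, a valid separable inequality is a sum of functions of the individual $\xi_t$. Their minima have non-negative sum, so the inequality is a sum of squares of such functions. The right side of (13) is therefore a sum of squares $f^2$, where each $f$ is a sum of functions of at most $2r$ of the $\xi_t$.

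Let the $\xi_t$ be independent with common law $u$ in the simplex, and let $\xi'$ be an independent copy. Hoeffding's orthogonal decomposition [8] gives
$$\mathbb E_uf^2=\sum_{J\subset\{1,\dots,k\},\ |J|\le2r}2^{-|J|}\,\mathbb E_u\big(\partial_J\,\mathbb E_u[f\mid\xi_J]\big)^2.\tag{14}$$
Here $\partial_J$ is the iterated difference between $\xi_t$ and $\xi'_t$ for $t\in J$.

Fix $\xi_J$ and $\xi_J'$. Their probability is a monomial in $u$ of degree $2|J|$. The operator $\partial_J$ annihilates every summand of $f$ that misses an index of $J$. The expression being squared in (14) is thus a polynomial in $u$ of degree at most $2r-|J|$. It follows that $L(\mathbb E_uf^2)\ge0$ for every $(4r,2r)$-feasible $L$.

On the other hand,
$$\mathbb E_u[x^TQx]=\Big(1-\frac1k\Big)x(u)^TQ_0x(u)+\frac1k\sum_iu_i\,z_i^TQ_0z_i.$$
Taking expectations in (13) gives a polynomial identity in $u$. Applying an optimal $L$, we find
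$$c\ge\frac{1-1/k}{\Lambda r^2}-\frac\Lambda k\ge\frac1{4\Lambda r^2}.$$
Since $m\ge n/(10\Lambda^2r^2)$, we obtain $w_r(Q)/v_*(Q)\ge n/(40\Lambda^4r^4)$. □

The same matrices apply to the $\ell_p$ ball for $1<p<2$, where the trivial bound has ratio $n^{2/p-1}$. A certificate of the form (13) on that ball restricts to one on $\mathbf B_1$, while the maximum over that ball is at most $n^{2-2/p}v_*(Q)$. The worst-case ratio of these certificates is therefore at least $n^{2/p-1}/(r^4\omega(n))$.

Our lower bounds do not cover methods that use $Q$ to discard feasible points, for instance through optimality conditions. They are not computational hardness results, and we were unable to settle the following.

**Problem 1.** Does some polynomial-time algorithm approximate [QPL1] within $n^{1-c}$, for a fixed $c>0$ and all indefinite $Q$?

For unrestricted squares, the dependence on the degree also remains open.

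**Problem 2.** The worst-case ratio of $v_{2r,r}$ lies between $n^{1-o(1)}/r^2$ and $O(1+n/r)$. What is its order?

## 5. Appendix: proof of Lemma 1

**(a)** Write $A=\sum_eA_e$, with one summand for each edge. Then $\sum_eA_e^2=\Delta I$. The law of $A$ is unchanged if the $A_e$ are multiplied by independent random signs. For fixed symmetric matrices $A_e$ of order at most $n$, the matrix Rademacher inequality [18, Theorem 4.1] states that
$$\Pr\Big\{\Big\|\sum_e\pm A_e\Big\|\ge t\Big\}\le2n\exp\Big(-\frac{t^2}{2\|\sum_eA_e^2\|}\Big).$$
For $t=\Delta/2$, the right side is at most $2/n$.

**(b)** Fix distinct edges $e,f$ at a vertex $a$, and a set of blocks of each, with $t\le K$ blocks in all. The two permutations at $a$ are independent. The probability that at least $\Delta t$ coordinates lie in chosen blocks of both edges is at most
$$\frac{(tD)^{\Delta t}}{(\Delta t)!}\Big(\frac{tD}N\Big)^{\Delta t}\le\Big(\frac3\Delta\Big)^{\Delta t}\le n^{-16t}.$$
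There are at most $|V|\Delta^2(2N)^t\le n^{t+1}$ choices. With probability tending to one, none of these events occurs for any $1\le t\le K$.

If $\mathcal A$ has $t_e$ blocks on edge $e$, its number of contacts is then at most
$$\sum_a\ \sum_{\{e,f\}\text{ at }a}\Delta(t_e+t_f)\le2\Delta^2|\mathcal A|.$$

**(c)** Let $x$ be $e$-thin, and let $a'$ be the other endpoint of $e$. Write $x_B$ for the restriction of $x$ to a block $B$. By the Cauchy–Schwarz inequality, every entry of $T_{a'a}x$ in $B$ has absolute value at most
$$\sqrt{\theta/D}\,\|x_B\|.\tag{15}$$
If the path has one edge, this gives $|y^TT_{ba}x|\le\theta\|x\|\|y\|/\sqrt D$.

Now consider longer paths. Condition on all the permutations, which fixes the meaning of thinness. For a given endpoint and edge, let $\mathcal K_s$ be the set of thin vectors meeting at most $s$ blocks, with norm at most $s^{-1/2}$ in each.

Take $x\in\mathcal K_s$ at $a$ and $y\in\mathcal K_{s'}$ at $b$. Reversing the path if necessary, assume $s'\le s$. Let $e'$ be its second edge. The matrix $\Sigma_{e'a'}$ occurs exactly once in $T_{ba}$. Given all the other signs, $y^TT_{ba}x$ is a linear combination of its diagonal entries. By (15), the squared coefficients sum to at most $\theta/(sD)$. Hoeffding's inequality gives
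$$\Pr\{|y^TT_{ba}x|>t\}\le2n^{-10s\theta},\qquad t:=\theta\sqrt{20\ln n/D}.$$

By fixing supports, we can write $\mathcal K_s$ as a union of at most $n^{s\theta}$ symmetric convex bodies of dimension at most $s\theta$. Each has a $1/4$-net in its own norm with at most $9^{s\theta}$ points. On a product of two such bodies, the maximum absolute value of a bilinear form is at most twice its maximum on the nets.

For given $a,b,s,s'$, there are at most $n^{4s\theta}$ pairs of net points. There are at most $n^4$ choices of $a,b,s,s'$. With probability tending to one, therefore, $|y^TT_{ba}x|\le2t$ on all the sets $\mathcal K_s\times\mathcal K_{s'}$.

Finally, order the blocks of any thin unit vector by decreasing norm. Those with ranks in $[2^i,2^{i+1})$ form an element of $\mathcal K_{2^i}$. The vector is thus a sum of at most $1+\log_2n$ such elements. For large $n$, we have $2t(1+\log_2n)^2\le\delta$, which proves (c). □
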